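# LOWER BOUNDS FOR A NUMBERING ALGORITHM IN MIN-MAX INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dung's numbering algorithm minimizes the largest column sum of an $m\times n$ integer matrix with prescribed row sums and $0$–$1$ upper bounds in $O(m^2n^2)$ operations. He asked whether it remains strongly polynomial for arbitrary integer bounds. We study its breadth-first form, with ties broken by least index. When each step length is chosen by exact line search, we prove that predicting the output from a given starting solution is PSPACE-complete. An $8\times21$ table already forces a number of iterations proportional to the total of the row sums. With unit steps, in contrast, the output can be computed in strongly polynomial time, provided integer division is allowed. We also show that the bound $O(m^2n^2)$ is tight for breadth-first numbering in the $0$–$1$ case.

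**Key words:** Integer programming, shortest alternating path, exact line search, PSPACE-completeness.

**2020 AMS Mathematics Subject Classification:** Primary 90C60; Secondary 90C08, 68Q17.

## 1 INTRODUCTION

Let $A=(a_{ij})_{m\times n}$ be a matrix of nonnegative integers, and let $p_1,\dots,p_m$ be positive integers with $p_i\le\sum_j a_{ij}$. We are concerned with the problem

$$(P)\qquad \max_{1\le j\le n}\sum_{i=1}^m x_{ij}\to\min \tag{1}$$

subject to

$$\sum_{j=1}^n x_{ij}=p_i,\quad i=1,\dots,m, \tag{2}$$

$$x_{ij}\in\{0,1,\dots,a_{ij}\},\quad i=1,\dots,m,\ j=1,\dots,n. \tag{3}$$

Put $p=p_1+\dots+p_m$. One may think of $m$ orders and $n$ machines. Order $i$ consists of $p_i$ unit jobs, at most $a_{ij}$ of which may go to machine $j$, and the largest machine load is to be minimized.

For $a_{ij}\in\{0,1\}$, Dung [4] solves (P) in $O(m^2n^2)$ operations. His algorithm repeatedly moves one unit, along an alternating sequence of cells, from a column of largest sum to a column whose sum is smaller by at least two. The same principle is used for graph orientations [11], [13], semi-matchings [9] and M-convex sets [7].

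Remark 3 of [4] asks whether the algorithm, possibly after modification, remains strongly polynomial for arbitrary $a_{ij}$. (The condition $p_i\le n$ of the $0$–$1$ case must then be dropped, or the question is trivial.) Unit steps plainly may need order $p$ iterations. The obvious remedy is to use a shortest sequence and to move along it the amount that best balances its two ends. We call this a *long step*.

There are good reasons to expect this remedy to work. Shortest paths with maximal steps give a strongly polynomial maximum flow algorithm [5], and (P) itself can be solved in strongly polynomial time by parametric flows [8]. Round-robin arc balancing computes maximum flows in weakly polynomial time [12]. Long steps of another kind, continued only while the slope is constant, improve the bounds for M-convex minimization [10].

We show that the remedy fails. Below, *ordered numbering* means breadth-first search that breaks ties by least index and stops at the first admissible end column. Our results are the following.

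1. With ordered numbering and long steps, it is PSPACE-complete to decide, given an instance and a starting solution, whether a specified entry of the output is zero (Proposition 9). On $8\times21$ tables the worst-case number of iterations is $\Theta(p)$, as it is for unit steps (Proposition 7).
2. No choice of sequences makes long steps strongly polynomial (Proposition 4). Choosing a least loaded end column may take $\Omega(p)$ iterations without any tie (Proposition 5).
3. With ordered numbering and unit steps, the output can be computed in strongly polynomial time using integer division (Proposition 3). This gives a modification of the kind asked for in [4].
4. In the $0$–$1$ case, the bound $O(m^2n^2)$ is attained by every breadth-first numbering (Proposition 2).

The closest predecessors of the first result concern other methods. Disser and Skutella [3] showed that the network simplex and successive shortest path algorithms implicitly solve NP-hard problems. PSPACE-hardness of prediction is known for simplex pivoting rules [1], [6] and for Wolfe's method [2]. We take from Fearnley and Savani [6] the plan of driving a Boolean circuit by a clock, with two memories used in turn. Our clock and gates are different: there are no costs, and every iteration uses a path with the fewest arcs. We know of no earlier hardness result of this kind for the improvement methods of [4], [9], [13].

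## 2 PRELIMINARY RESULTS

We adapt the terminology of [4] to general upper bounds. For a feasible solution $x$ set

$$t_j=\sum_{i=1}^m x_{ij},\qquad t=\max_j t_j,\qquad d_j=t-t_j .$$

We call $t_j$ the *load* and $d_j$ the *depth* of column $j$. The column is *full* if $d_j=0$ and *deficient* if $d_j\ge2$. A cell $(i,j)$ is *black* if $a_{ij}=0$, *blue* if $x_{ij}>0$ and *white* if $x_{ij}<a_{ij}$. A cell may now be both blue and white.

Regard the rows and columns as nodes of a directed graph. A blue cell $(i,j)$ gives an arc from column $j$ to row $i$, of capacity $x_{ij}$. A white cell gives an arc from row $i$ to column $j$, of capacity $a_{ij}-x_{ij}$. An *alternating sequence*, or simply a *sequence*, is a directed path from a full column $u$ to a deficient column $v$. Its *length* is its number of rows, and its *capacity* $\kappa$ is the least capacity of its arcs.

**Transformation with step $\delta$.** Subtract $\delta$ from the cell of each column-to-row arc of the sequence, and add $\delta$ to the cell of each row-to-column arc.

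We say that $u$ *sends* $\delta$ to $v$. Only the loads of $u$ and $v$ change. A *unit step* has $\delta=1$. A *long step* has

$$\delta=\min\{\kappa,\lfloor d_v/2\rfloor\}, \tag{4}$$

which minimizes the larger of the two new loads.

The order of numbering is left open in [4]. The following order reproduces the sequences in the worked example of that paper.

**Ordered Numbering Procedure.** Give the full columns the number $0$ and put them in a queue from left to right. Repeatedly remove the first node of the queue and scan its outgoing arcs by increasing index. Each unnumbered node so reached is numbered with the index of the scanned node and joins the queue. Stop when a deficient column is numbered, and trace the sequence back through the numbers.

**Numbering Algorithm for (P)**

*Step 1.* Take a feasible solution. As in [4], it is either supplied or obtained by filling each row from left to right.

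*Step 2.* Find a sequence, by ordered numbering unless stated otherwise. If there is none, output $x$ and stop.

*Step 3.* Apply the transformation and return to Step 2.

A *phase* is a maximal run of iterations that begin with the same value of $t$. Within a phase, depths are measured from that value.

**Proposition 1.** *(a) Ordered numbering finds the lexicographically first among the shortest sequences.*

*(b) If there is no sequence, then $x$ is optimal.*

*(c) With unit or long steps, each phase has at most $n$ iterations, and there are at most $np$ iterations in all.*

**Proof.** (a) Nodes enter the queue in order of their distance from the full columns. Each is numbered by the first of its predecessors to be scanned, and nodes numbered by the same predecessor enter by index. By induction on the distance, the traced path to each node is its lexicographically first shortest path, and nodes at equal distance enter in the order of these paths.

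(b) Let $J$ be the set of columns reachable from the full columns. A reachable row has $x_{ij}=a_{ij}$ for all $j\notin J$. Any other row has $x_{ij}=0$ for all $j\in J$. So no feasible solution puts less total load on $J$ than $x$ does, and that load exceeds $|J|(t-1)$.

(c) Since $1\le\delta\le d_v-1$, each iteration removes one column from level $t$ and brings none to it. Also $1\le t\le p$. □

We shall often use the following consequence of (a). If a sequence of length one exists, the sender is the leftmost full column that has one. It uses its topmost row containing such a sequence, and sends to the leftmost deficient column with a white cell in that row.

## 3 THE ALGORITHM WITH UNIT STEPS

A unit step lowers its sender only to $t-1$, and $t$ never increases. Hence

$$\text{under unit steps, no column ever enters the set of deficient columns.} \tag{5}$$

**Proposition 2.** *Let $6\mid m$ and $3\mid n$. There is a $0$–$1$ instance on which the algorithm, started by left-to-right filling, examines at least $m^2n^2/162$ white cells. This holds for breadth-first numbering with any tie-breaking, restarted in each iteration.*

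**Proof.** Divide the columns into consecutive equal groups $J_1,J_2,J_3$ and the rows into equal groups $I_1,I_2$. Let $a_{ij}=1$ exactly on $I_1\times(J_1\cup J_2)$ and $I_2\times(J_2\cup J_3)$, and let $p_i=n/3$.

The initial loads in the three groups are $m/2$, $m/2$ and $0$. Moving $m/6$ rows of $I_1$ wholly to $J_2$ and $m/3$ rows of $I_2$ wholly to $J_3$ makes all loads equal. So every optimal solution has all loads equal to $m/3$.

Consequently at least $(n/3)(m/6)$ iterations have their sender in $J_1$. By (5), no column of $J_1\cup J_2$ is ever deficient. In such an iteration the shortest sequence therefore has length at least two, and every row with a blue cell in the sender's column is scanned completely. There are at least $m/3$ such rows, each with $n/3$ white cells. Multiplying gives the bound. □

For large $a_{ij}$ the run with unit steps is long, but most of it can be skipped.

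**Proposition 3.** *For arbitrary $a_{ij}$ and any starting solution, the output of the algorithm with ordered numbering and unit steps can be computed in $O(m^2n^3(m+n))$ arithmetic operations, including integer divisions, on numbers of polynomial size.*

**Proof.** We begin with the argument of Edmonds and Karp [5]. Let $\lambda$ denote the distance of a node to the set of deficient columns. Call an arc *tight* if $\lambda$ is finite at its ends and falls by one along it.

A shortest sequence uses only tight arcs, and the only new arcs are their reverses. Together with (5), this shows that $\lambda$ never decreases. Between two disappearances of an arc its reverse must be used, so $\lambda$ at its tail grows by at least two.

Call an iteration *critical* if an arc disappears or the set of deficient columns changes, possibly through the fall of $t$. There are thus $O(mn(m+n))$ critical iterations. Other iterations change neither $\lambda$ nor the tight arcs. By Proposition 1(a), these data and the set of full columns determine the chosen sequence.

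Call a phase *quiet* if it has no critical iteration. After a quiet phase, $t$ has fallen by one and the full columns are exactly the nondeficient ones. So the second of two consecutive quiet phases is repeated, sequence by sequence, until a critical iteration occurs.

During these repetitions each cell moves in one direction only, since an arc and its reverse cannot both be tight. The depths of the deficient columns decrease. Therefore $K$ further repetitions are all quiet if and only if, after them, every used arc has capacity at least $1$ and every deficient column still has depth at least $2$. These are $O(mn)$ linear inequalities in $K$. We find the largest integer solution and perform that many repetitions at once. The next phase contains a critical iteration.

Thus only $O(mn(m+n))$ phases are carried out explicitly. Each has at most $n$ iterations of $O(mn)$ operations. □

## 4 THE ALGORITHM WITH LONG STEPS

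We first dispose of two simple cases. Both examples start from left-to-right filling.

**Proposition 4.** *There are $1\times3$ instances with arbitrarily large $p$ on which long steps need more than $\log_2p$ iterations, however the sequences are chosen.*

**Proof.** Let $p=3\cdot2^k$, $k\ge1$, and $A=(p,p,p)$. Capacities never restrict (4), so each iteration leaves the loads of its two ends within one of each other. Let $\rho$ be the absolute deviation of the third load from the mean $2^k$. Each of the two ends then deviates by at least $(\rho-1)/2$.

The next iteration cannot join these two columns, so one of them is its third column. Hence $\rho+1$ is at most halved. After the first iteration $\rho=2^k$, and at the optimum $\rho=0$. At least $k+2$ iterations are needed. □

**Proposition 5.** *Suppose the numbering is completed and the sequence ends at a least loaded numbered column. There are $3\times4$ instances with arbitrarily large $p$ on which long steps make at least $p/4-1$ iterations without meeting a tie.*

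**Proof.** For $K=4N+1$ take

$$A=\begin{pmatrix}2&2&0&0\\ K-1&0&0&K\\ 0&K&K&0\end{pmatrix},\qquad (p_1,p_2,p_3)=(2,K,K).$$

The non-black cells form a path, so a sequence is determined by its ends. Suppose that row 1 is $(2,0,0,0)$ and the loads are $(K+1-2q,\,K-2q,\,2q,\,2q+1)$ with $q<N$. This holds initially with $q=0$.

Column 1 sends $2$ to column 3 through rows 1 and 3. Then column 2 sends $2$ to column 4 through rows 1 and 2. Both steps are limited by row 1, as in the classical zigzag example for augmenting paths [5]. The same situation now holds with $q+1$. This gives $2N=p/4-1$ iterations. □

Ordered numbering is harder to defeat, because it always uses a globally shortest sequence. What we exploit is the failure of (5): a long step can make its sender deficient, and later iterations then refill the cell that it has emptied.

### Construction of the clock

Let $k\ge2$ and $N\ge2$ be integers, and set

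$$D=2^k,\qquad c=4D+4,\qquad M=2c^2N .$$

A *free cell* has upper bound $2M$ and initial value $M$. The table has $n=c+1$ columns. From left to right, these are $D-4$ *logic columns* followed by

$$b_1,\ b_2,\ w,\ h,\ r_0,\ l_1,\ l_2,\ r_1,\dots,r_{3D+1},\ z .$$

At the top are the *logic rows*, specified later. Their non-black cells lie in the logic columns and in $l_1,l_2$, and have initial values at most $M$. For $D=4$ there are no logic rows or columns. The next seven rows are as follows, in this order, with all unlisted cells black.

| Row | Free cells | Other cells (upper bound, initial value) |
|---|---|---|
| $g_0$ | $r_0,l_1,l_2$ | |
| $f_1$ | $b_1,h,l_1$ | |
| $f_2$ | $b_2,h,l_2$ | |
| $g_1$ | $r_0,\dots,r_{3D+1}$ | |
| $e_1$ | $w,r_0,\dots,r_{3D+1}$ | $b_1$: $(c,\ c-1)$ |
| $e_2$ | $w,r_0,\dots,r_{3D+1}$ | $b_2$: $(c,\ c)$ |
| $o$ | | $w$: $(c(N-1),\ c(N-1))$; $z$: $(c(N-1),\ 0)$ |

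A last row has all its cells at their upper bounds, so no sequence passes through it. Its entries are chosen so that $z$ has load $0$, $l_1$ has load $mM-D$, and every other column has load $mM$. The $p_i$ are the row sums of this starting solution.

For $s\in\{1,2\}$ write $s'=3-s$. A solution is in *state $s$* if $l_s$ has depth $D$, all other columns except $z$ are full, and

$$x_{e_sb_s}=c-1,\qquad x_{e_{s'}b_{s'}}=c .$$

The starting solution is in state 1. From the logic part we need only the following property, which is trivial for $D=4$.

**(L)** In each of the first $N$ phases, if the phase begins in state $s$, then its first $D-4$ iterations use only logic rows and steps of at most $D$. They leave every logic column at depth $1$, $l_s$ at depth $4$, and $l_{s'}$ full.

All steps occurring below are at most $c$. By Proposition 1(c), a free cell then changes by at most $c(c+1)N\le M-c$ during $N$ phases. Inductively, free cells remain both blue and white, with capacity at least $c$ in each direction.

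**Proposition 6.** *If (L) holds, the algorithm with ordered numbering and long steps has exactly $N$ phases, which begin alternately in states 1 and 2. The last phase has $D-1$ iterations and every other phase has $c-1$. No logic row is used after the first $D-4$ iterations of a phase.*

**Proof.** Consider a phase beginning in state $s$, after the iterations described in (L).

(i) The deficient columns are $l_s$ and $z$. The rows $f_{s'}$ and $e_{s'}$ meet no deficient column, so $b_{s'}$ has no sequence of length one. This remains true in (ii) and (iii). Hence $b_s$ sends $2$ to $l_s$ through $f_s$. Both now have depth $2$.

(ii) The next sender is $w$. Since $e_s$ lies above $o$, it sends $1$ to $b_s$ through $e_s$. Both now have depth $1$, and $x_{e_sb_s}=c$.

(iii) Column $h$ sends $1$ to $l_s$ through $f_s$. Both now have depth $1$.

(iv) Now $z$ is the only deficient column. It can be reached only through $w$ and $o$, and $w$ is not full, so no sequence has length one. Each earlier phase has taken $c$ from the cell $(o,w)$. In phase $N$ this cell is therefore empty, and the algorithm stops.

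In an earlier phase, the leftmost full column is $b_{s'}$, and its only sequence of length two is

$$b_{s'}\to e_{s'}\to w\to o\to z .$$

Its capacity is $c$, while $d_z\ge mM-(c+1)N\ge2c$. So the step is $c$. Column $b_{s'}$ gets depth $c$, and $x_{e_{s'}b_{s'}}=0$.

(v) The leftmost full column is $r_0$. The only deficient column in its rows is $b_{s'}$, to which it sends $2D+2$ through $e_{s'}$. Both now have depth $2D+2$.

(vi) The leftmost full column is $l_{s'}$. Its logic rows meet no deficient column, and $g_0$ lies above $f_{s'}$. So it sends $D+1$ to $r_0$. Both now have depth $D+1$.

(vii) The remaining full columns are $r_1,\dots,r_{3D+1}$. Consider the sum of $d_j-1$ over $b_{s'}$ and those columns $r_i$ that are no longer full. Its terms are nonnegative, and it now equals $(2D+1)+D$, the number of full columns.

While this sum is positive, one of its columns is deficient. The leftmost full column then sends through $g_1$ to a deficient $r_i$, if there is one, and otherwise through $e_{s'}$ to $b_{s'}$. The latter is possible because $x_{e_{s'}b_{s'}}=c-d_{b_{s'}}$ throughout. Each iteration keeps the terms nonnegative and lowers both the sum and the number of full columns by one. After $3D+1$ iterations all these columns have depth $1$, and $x_{e_{s'}b_{s'}}=c-1$.

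Every column except $l_{s'}$ and $z$ now has depth $1$, and $l_{s'}$ has depth $D+1$. So $t$ falls by one, and the next phase begins in state $s'$. The number of iterations was $(D-4)+6+(3D+1)=c-1$. □

**Proposition 7.** *For every $N\ge2$ there are an $8\times21$ instance with $p<128000N$ and a starting solution from which the algorithm with ordered numbering and long steps makes exactly $19N-16$ iterations. Thus its worst-case number of iterations on tables of this size is $\Theta(p)$.*

**Proof.** Apply Proposition 6 with $D=4$. Then $c=20$, $m=8$ and $p=cmM-4=128000N-4$. The upper bound is Proposition 1(c). □

**Illustrative example.** The first phase for $D=4$ runs as follows. The depths listed are those of $b_1,b_2,w,h,r_0,l_1,l_2$.

| Iteration | Sequence | $\delta$ | Depths | $x_{e_1b_1},\ x_{e_2b_2}$ |
|---|---|---|---|---|
| start | | | 0, 0, 0, 0, 0, 4, 0 | 19, 20 |
| 1 | $b_1,f_1,l_1$ | 2 | 2, 0, 0, 0, 0, 2, 0 | 19, 20 |
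| 2 | $w,e_1,b_1$ | 1 | 1, 0, 1, 0, 0, 2, 0 | 20, 20 |
| 3 | $h,f_1,l_1$ | 1 | 1, 0, 1, 1, 0, 1, 0 | 20, 20 |
| 4 | $b_2,e_2,w,o,z$ | 20 | 1, 20, 1, 1, 0, 1, 0 | 20, 0 |
| 5 | $r_0,e_2,b_2$ | 10 | 1, 10, 1, 1, 10, 1, 0 | 20, 10 |
| 6 | $l_2,g_0,r_0$ | 5 | 1, 10, 1, 1, 5, 1, 5 | 20, 10 |
| 7–19 | from $r_1,\dots,r_{13}$ | | 1, 1, 1, 1, 1, 1, 5 | 20, 19 |

Subtracting one from the last depths gives state 2.

### Complexity of predicting the output

We now make the logic columns evaluate a circuit once in every phase.

**Proposition 8.** *Let a Boolean circuit compute a map $F$ from bit strings to bit strings of the same length. Let $\sigma^0$ be given, put $\sigma^{i+1}=F(\sigma^i)$, and suppose that no position holds $1$ in two consecutive strings. Given $N\ge2$ in binary, one can construct in polynomial time a table as above that satisfies (L), in which certain cells of the logic rows hold $\sigma^i$ after phase $i$, for $i\le N$.*

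**Proof.** We create the logic columns from left to right, and they will send in this order. Apart from the exceptions below, a new column $u$ is specified by a *list* of earlier logic columns. For each entry $v$ we create a row with free cells in $u$ and $v$ only. These rows appear in the order of the list.

When its turn comes, $u$ is the leftmost full column and all later logic columns are full. So rows belonging to later lists give it no sequence of length one. By Proposition 1(a), $u$ sends $\lfloor d_v/2\rfloor$ to the first deficient entry $v$ of its own list. We shall see that such an entry always exists.

*Supply.* Each of the first $k-2$ columns has, in place of a list, one row with free cells in itself, $l_1$ and $l_2$. These columns send to $l_s$ and get depths $D/2,D/4,\dots,4$, leaving $l_s$ at depth $4$.

If $v$ has even depth, a new column with list $(v)$ splits that depth equally between the two. By such splitting we obtain $(D-4)/4$ *stock columns* of depth $4$. Splitting a stock column once more gives a *token*, a column of depth $2$.

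A *signal* for a bit $\alpha$ is a column of depth $1+\alpha$. Each stock column, token and signal serves as an input to at most one of the following gadgets.

*Copying and negation.* Take a signal $v$ for $\alpha$ and a stock column $R$. Add a column $u$ with list $(v,R)$, and then a column $u'$ with list $(R)$.

- If $\alpha=1$, then $u$ sends $1$ to $v$ and $u'$ sends $2$ to $R$. The depths of $u,u',R$ become $1,2,2$.
- If $\alpha=0$, then $u$ sends $2$ to $R$ and $u'$ sends $1$ to $R$. The depths become $2,1,1$.

So $u$ is a signal for $\neg\alpha$, while $u'$ and $R$ are signals for $\alpha$. In both cases $v$ ends at depth $1$.

*Disjunction.* Take signals $v,v'$ for $\alpha,\alpha'$ and a token $y$. Add a column with list $(v,v',y)$. It sends $1$ to $y$ exactly when $\alpha=\alpha'=0$. So $y$ becomes a signal for $\alpha\vee\alpha'$.

*Reading.* For each position of the string take a token $y$, a stock column $R$ and a new column $u$. Create a *memory row* $\mu$ with free cells in $y$ and in a later column $q$. Its only other non-black cell is $(\mu,u)$, which has upper bound $1$ and holds the current bit $\alpha$, initially that of $\sigma^0$. Column $u$ has list $(R)$, and $\mu$ lies above the row of this list. The row $\mu$ does not affect the turn of $y$, since $u$ and $q$ are then full.

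- If $\alpha=1$, then $u$ sends $1$ to $y$ through $\mu$.
- If $\alpha=0$, the cell $(\mu,u)$ is not blue. So $u$ sends $2$ to $R$ and gets depth $2$.

In both cases the cell now holds $0$, and $y$ is a signal for $\neg\alpha$. We apply the copying gadget to $y$. This gives a signal for $\alpha$ and leaves $y$ at depth $1$.

After all positions have been read, the first two gadgets are used to compute the negations of the output bits of $F$.

*Writing.* Let $\beta$ be the new bit for the memory row $\mu$, and let $v$ be a signal for $\neg\beta$. Add the column $q$ with list $(v)$, placing the row of this list above $\mu$.

- If $\beta=0$, then $q$ sends $1$ to $v$, and the cell $(\mu,u)$ keeps the value $0$.
- If $\beta=1$, then $v$ and $y$ have depth $1$. By hypothesis $\alpha=0$, so $u$ still has depth $2$. Hence $q$ sends $1$ to $u$ through $\mu$, and the cell gets the value $1$.

All requirements on the order of rows are met by placing the list rows of the writing columns first, then the memory rows, and then the other logic rows.

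*Completion.* The number of stock columns needed is linear in the size of the circuit, inputs and outputs included. Take the least $D=2^k$ that provides them.

Once the first $k-2$ columns have sent, the depths of the logic columns that have sent are positive and have sum $D-4$. So at most $D-4$ logic columns have been created. Add further ones until there are exactly $D-4$, each with all earlier logic columns as its list.

As long as fewer than $D-4$ columns have sent, one of them has depth at least $2$. Hence each added column finds a deficient entry, and it uses no memory row. At the end all $D-4$ depths equal $1$.

This establishes (L) for the phase and replaces the stored string by its image under $F$. By the proof of Proposition 6, the rest of the phase leaves the logic rows unchanged. Induction on the phases completes the argument. The table has $O(D^2)$ rows, and its entries have $O(\log D+\log N)$ bits. □

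We use the following result of Fearnley and Savani [6, Lemma 7]. Given a circuit for $\Phi:\{0,1\}^\nu\to\{0,1\}^\nu$, a string $B$ and a position, it is PSPACE-complete to decide whether the iterate $\Phi^{2^\nu}(B)$ has $0$ in that position.

**Proposition 9.** *The following problem is PSPACE-complete: given an instance of (P) in binary, a feasible starting solution and a cell, decide whether the algorithm with ordered numbering and long steps outputs $0$ in that cell. Hardness holds even for runs in which every sequence has length at most two.*

**Proof.** The algorithm needs to store only the current solution and the numbering, so the problem is in PSPACE.

For hardness, let $\Phi$ and $B$ be given. For strings $Y,Y'$ and bits $\alpha,\alpha'$ define

$$F(Y,\alpha,Y',\alpha')=\big(\alpha'\wedge\Phi(Y'),\ \alpha',\ \alpha\wedge\Phi(Y),\ \alpha\big),$$

where conjunction is taken in each position. Starting from $\sigma^0=(B,1,0,0)$, we get $\sigma^i=(\Phi^i(B),1,0,0)$ for even $i$ and $\sigma^i=(0,0,\Phi^i(B),1)$ for odd $i$. So Proposition 8 applies.

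Take $N=2^\nu$. By Proposition 6 the algorithm stops after phase $N$, and by Proposition 8 its output holds $\Phi^N(B)$ in the first $\nu$ memory cells. All sequences in the run have length one, except those of (iv), which have length two. □

**Remark 1.** Propositions 3 and 9 concern the same numbering procedure and differ only in the step length. The run with unit steps can be replaced by a strongly polynomial computation with the same output. Unless P = PSPACE, no polynomial-time computation reproduces the output obtained with long steps. The hardness lies in which optimal solution is returned, since (P) itself is easy.

**Remark 2.** Propositions 7 and 9 remain true if $d_v/2$ is rounded upwards in (4). Odd depths can be halved only in (vii) and in the completion of the logic part, where only $1\le\delta\le d_v-1$ was used.

**Remark 3.** Propositions 7 and 9 use the least-index rule and a supplied starting solution. For arbitrary tie-breaking among shortest sequences we have proved only the logarithmic bound of Proposition 4. Whether some other tie-breaking rule makes long steps along shortest sequences weakly polynomial remains open.

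## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein. *On simplex pivoting rules and complexity theory.* Proc. IPCO 2014, 13–24.

[2] Y. Disser and N. Mosis. *Wolfe's minimum-norm-point method generalizes the simplex method.* arXiv:2611.12680, 2026.

[3] Y. Disser and M. Skutella. *The simplex algorithm is NP-mighty.* Proc. SODA 2015; arXiv:1311.5935.

[4] V.V.T. Dung. *A strongly polynomial-time algorithm for a class of integer programming problems.* East-West J. of Mathematics, 13 (2011), 67–78.

[5] J. Edmonds and R.M. Karp. *Theoretical improvements in algorithmic efficiency for network flow problems.* J. ACM, 19 (1972), 248–264.

[6] J. Fearnley and R. Savani. *The complexity of the simplex method.* Proc. STOC 2015; lemma numbering as in arXiv:1404.0605.

[7] A. Frank and K. Murota. *Decreasing minimization on M-convex sets: algorithms and applications.* Math. Program., 195 (2022), 1027–1068.

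[8] G. Gallo, M.D. Grigoriadis and R.E. Tarjan. *A fast parametric maximum flow algorithm and applications.* SIAM J. Comput., 18 (1989), 30–55.

[9] N.J.A. Harvey, R.E. Ladner, L. Lovász and T. Tamir. *Semi-matchings for bipartite graphs and load balancing.* J. Algorithms, 59 (2006), 53–78.

[10] T. Oki and A. Shioura. *Steepest descent algorithm for M-convex function minimization using long step length.* arXiv:2503.01110, 2025.

[11] H. Reinstädtler, C. Schulz and B. Uçar. *Engineering edge orientation algorithms.* Proc. ESA 2024; arXiv:2404.13997.

[12] R. Tarjan, J. Ward, B. Zhang, Y. Zhou and J. Mao. *Balancing applied to maximum network flow problems.* Proc. ESA 2006, 612–623.

[13] V. Venkateswaran. *Minimizing maximum indegree.* Discrete Appl. Math., 143 (2004), 374–378.
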